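# The Critical Step Fraction for First-Order Affine Scaling with Exponent γ > 1/2 Is 2/(2γ+1)

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine for which step fractions the first-order affine-scaling method with exponent $\gamma>1/2$ converges on degenerate problems. Let $\sigma$ be the fraction of the distance to the boundary at which the line search starts. If $\sigma\le 2/(2\gamma+1)$, and the objective is continuously differentiable and convex or concave with a bounded level set, then every cluster point is stationary. This also holds for the partial method of Gu and Yuan, provided that its working sets have full rank and are at least as large as every active set. For every larger $\sigma<1$ we construct a linear program over a polytope on which the method converges to a nonoptimal vertex from an open set of initial points. In particular, the classical long-step method solves all linear programs over polytopes if and only if $\sigma\le 2/3$.

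**Keywords** Affine scaling, interior point, degeneracy, stepsize, global convergence

**MR(2010) Subject Classification** 65K05, 90C05, 90C30, 90C51

## 1 Introduction

We study affine-scaling (AS) methods for the problem

$$\min_{x\in\mathbb R^m} f(x),\qquad \text{s.t. } A^Tx\le b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $f:\mathbb R^m\to\mathbb R$ is continuously differentiable. At an interior point $x^t$ with slack vector $s^t=b-A^Tx^t$, the search direction is

$$d^t=-(H^t)^{-1}\nabla f(x^t),\qquad H^t=\sum_{j\in I^t}(s_j^t)^{-2\gamma}A_jA_j^T. \tag{1.2}$$

Here $A_j$ is the $j$-th column of $A$, and $I^t$ is a working set of constraints. The line search starts at a fixed fraction $\sigma$ of the distance to the boundary. For linear $f$, $\gamma=1$ and $I^t=\{1,\dots,n\}$, this is the long-step form of the method of Dikin [4], Barnes [1], and Vanderbei et al. [18].

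In this classical case every $\sigma<1$ is safe on nondegenerate problems, but degenerate problems are harder. Tseng and Luo [15] proved that the iterates converge, and that the limit is optimal for sufficiently short steps. Tsuchiya [16] introduced a local potential function, with which Tsuchiya and Muramatsu [17] proved optimality of the limit for $\sigma\le 2/3$. Hall and Vanderbei [7] showed that the dual estimates can oscillate when $\sigma>2/3$, although the primal limit in their example is still optimal. Mascarenhas [9] found a nonoptimal limit for $\sigma=0.999$. Terlaky and Tsuchiya [13] extended this to all $\sigma$ above approximately $0.91$. To our knowledge, the interval between $2/3$ and $0.91$ has remained open.

Saigal [11] studied exponents $\gamma>1/2$ for linear programs. His result for a constant fraction on degenerate problems requires $\sigma/(1-\sigma)^{2\gamma}<2/(2\gamma-1)$. The larger number $2/(2\gamma+1)$ appears in his work as an asymptotic bound for variable stepsizes.

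For nonlinear $f$, Gonzaga and Carlos [5] and Tseng et al. [14] proved convergence under nondegeneracy. Bomze et al. [2] analyzed a related method whose stepsize is capped by a constant. Gu and Yuan [6] let $I^t$ index only the $M$ smallest slacks. For convex or concave $f$ and $\gamma\ge1/2$, they obtained stationary cluster points for every $\sigma<1$, again under nondegeneracy. Their experiments use $\sigma=0.9$, which lies inside the open interval, with $\gamma=0.6$, $0.8$ and $1$.

We ask for which pairs $(\gamma,\sigma)$ nondegeneracy can be removed from their theorem. For $\gamma>1/2$ the answer is

$$\sigma\le\sigma^*:=\frac{2}{2\gamma+1}.$$

For sufficiency we keep the boundedness and rank assumptions of [6]. In place of nondegeneracy we require that at most $M$ constraints be active at once, which is no restriction when $M=n$. For necessity we construct, for each $\sigma>\sigma^*$, a linear program on which the method fails from an open set of initial points. The case $\gamma=1$ closes the interval above: the bound of Tsuchiya and Muramatsu cannot be improved.

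Section 2 states the algorithm and the basic estimates. Section 3 proves convergence for $\sigma\le\sigma^*$, and Section 4 constructs the counterexamples. Section 5 combines the two results and applies them to the parameters of [6]. Section 6 concludes.

**Preliminaries** Throughout, $\gamma>1/2$ and $p=2\gamma-1>0$, so that $\sigma^*=2/(p+2)$. We write $g^t=\nabla f(x^t)$, $\Lambda=\{x\mid A^Tx\le b\}$ and $\Lambda^0=\{x\in\Lambda\mid f(x)\le f(x^0)\}$. The matrix $A_J$ consists of the columns indexed by $J$. A point $x\in\Lambda$ is stationary if $\nabla f(x)+Ay=0$ for some $y\ge0$ supported on the active constraints. The letter $C$ denotes positive constants independent of $t$. For positive sequences, $u^t\asymp v^t$ means that $u^t/v^t$ and $v^t/u^t$ are bounded for large $t$.

## 2 The First-Order Affine-Scaling Method

The following is the algorithm of [6], where our $\sigma$ is called $\sigma_2$. The choice $M=n$ gives the full method.

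**Algorithm 2.1**

**Step 0** Choose $x^0$ with $s^0>0$, an integer $M\in[m,n]$, and $\beta,\sigma_1,\sigma\in(0,1)$. Set $t=0$.

**Step 1** Stop if $g^t=0$. Otherwise let $I^t$ index $M$ smallest components of $s^t$, and compute $d^t$ from (1.2).

**Step 2** Set $\alpha_0^t=\sigma\max\{\alpha\mid x^t+\alpha d^t\in\Lambda\}$. If the whole ray is feasible, set $\alpha_0^t=1$.

**Step 3** Let $\alpha^t$ be the largest $\alpha\in\{\alpha_0^t,\alpha_0^t\beta,\alpha_0^t\beta^2,\dots\}$ with

$$f(x^t+\alpha d^t)\le f(x^t)+\sigma_1\alpha(g^t)^Td^t. \tag{2.1}$$

**Step 4** Set $x^{t+1}=x^t+\alpha^td^t$, increase $t$ by one, and return to Step 1.

A finite run ends at a stationary point, so we consider infinite runs.

**Assumption 2.2** The set $\Lambda^0$ is bounded, and every $A_{I^t}$ has rank $m$.

**Assumption 2.3** At most $M$ constraints are active at any point of $\Lambda^0$.

Assumption 2.2 is also made in [6]. Assumption 2.3 replaces the linear independence of the active columns required there. When $M=n$, only the boundedness of $\Lambda^0$ remains.

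For all $j=1,\dots,n$, define

$$y_j^t=(s_j^t)^{-2\gamma}A_j^Td^t,\qquad \delta_j^t=\alpha^t(s_j^t)^py_j^t.$$

Then

$$A_{I^t}y^t_{I^t}=-g^t,\qquad s_j^{t+1}=(1-\delta_j^t)s_j^t,\qquad \delta_j^t\le\sigma. \tag{2.2}$$

The next lemma is known; see [10, 15], and [12] for its consequence that scaled pseudoinverses are bounded. We include a short proof.

**Lemma 2.4** *For each $c\in\mathbb R^m$ there is a constant $C_{A,c}$ such that*

$$\|H^{-1}c\|\le C_{A,c}\,c^TH^{-1}c$$

*for every nonsingular matrix $H=\sum_jw_jA_jA_j^T$ with $w\ge0$.*

*Proof* For a set $L$ of $m-1$ indices, define $v_L$ by $v_L^Tu=\det[A_L,u]$, and put $\lambda_L=\prod_{j\in L}w_j/\det H\ge0$. The Cauchy–Binet formula, applied to $\det(H+uu^T)=(1+u^TH^{-1}u)\det H$, gives $H^{-1}=\sum_L\lambda_Lv_Lv_L^T$. Hence

$$\|H^{-1}c\|\le\sum_L\lambda_L|v_L^Tc|\,\|v_L\|\le C_{A,c}\sum_L\lambda_L(v_L^Tc)^2,$$

where $C_{A,c}$ bounds the finitely many ratios $\|v_L\|/|v_L^Tc|$ with $v_L^Tc\ne0$. □

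**Lemma 2.5** *Under Assumptions 2.2 and 2.3, the following hold.*

(1) *There is $\bar s>0$ such that $s_j^t\ge\bar s$ whenever $j\notin I^t$.*

(2) *The matrices $(H^t)^{-1}$ and the vectors $(s_j^t)^{-2\gamma}(H^t)^{-1}A_j$ are bounded. In particular, $d^t$ and $y^t$ are bounded.*

(3) $(g^t)^Td^t\to0$.

*Proof* The iterates lie in the compact set $\Lambda^0$. If $M<n$, the $(M+1)$-st smallest slack is continuous and positive on this set. This gives (1).

The slacks are bounded and there are finitely many working sets, so $(H^t)^{-1}$ is bounded. Together with (1), this proves (2) for $j\notin I^t$. For $j\in I^t$, use Lemma 2.4 with $c=A_j$ and the inequality $(s_j^t)^{-2\gamma}A_j^T(H^t)^{-1}A_j\le1$.

Since $(s_j^t)^py_j^t$ is bounded, $\inf_t\alpha_0^t>0$. By (2.1), $\alpha^t(g^t)^Td^t\to0$. Suppose that $(g^t)^Td^t\le-\epsilon<0$ along a subsequence. Then $\alpha^t\to0$ along it, so eventually the step $\alpha^t/\beta$ was tried and rejected. The mean value theorem gives points $\tilde x^t$ with $\tilde x^t-x^t\to0$ and

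$$(\nabla f(\tilde x^t)-g^t)^Td^t>(1-\sigma_1)\epsilon.$$

This contradicts the uniform continuity of $\nabla f$ on bounded sets. □

## 3 Global Convergence When $\sigma\le\sigma^*$

Assumptions 2.2 and 2.3 hold throughout this section, whose main result is Theorem 3.5. We first isolate the slacks that tend to zero as fast as the linearized objective gap. We then apply to them a potential function of the type used in [11, 16, 17].

**Lemma 3.1** *If $f$ is convex or concave, then $g^t$ converges.*

*Proof* As in [8], we use the implication

$$f(x')-f(x)=\nabla f(x)^T(x'-x)\quad\Longrightarrow\quad\nabla f(x')=\nabla f(x). \tag{3.1}$$

It holds because $x'$ is then a global extremum of $u\mapsto f(u)-\nabla f(x)^Tu$. Both $f(x^{t+1})-f(x^t)$ and $(g^t)^T(x^{t+1}-x^t)$ tend to zero. Applying (3.1) to the cluster points of $(x^t,x^{t+1})$ gives $g^{t+1}-g^t\to0$.

By Lemma 2.5,

$$\sum_{j\in I^t}(s_j^t)^{2\gamma}(y_j^t)^2=-(g^t)^Td^t\to0.$$

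So by (2.2), the gradient at a cluster point of $x^t$ lies in the span of the active columns. If two cluster points have the same active set, both sides of the equation on the left of (3.1) are zero, and their gradients agree. Thus the bounded sequence $g^t$ has finitely many cluster points. Its successive differences tend to zero, so it converges. □

In the next two lemmas we suppose only that $g^t\to c\ne0$.

**Lemma 3.2** *The sequence $c^Tx^t$ is eventually strictly decreasing. For large $t$, put*

$$G^t=c^Tx^t-\lim_kc^Tx^k,\qquad \theta^t=1-G^{t+1}/G^t\in(0,1).$$

*Then*

$$c^T(H^t)^{-1}c\asymp(G^t)^{2\gamma},\qquad \theta^t\asymp\alpha^t(G^t)^p,\qquad \sum_t\theta^t=\infty.$$

*Proof* Let $Q^t=c^T(H^t)^{-1}c>0$. By Lemma 2.4,

$$c^T(x^t-x^{t+1})=\alpha^tQ^t\bigl(1+O(\|g^t-c\|)\bigr). \tag{3.2}$$

This proves the first assertion. Since $G^t\to0$, we also have $\sum_t\theta^t=\infty$.

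Call an index set $L$ *spanning* if $c$ lies in the range of $A_L$. For each such set fix $u^L$ with $A_Lu^L=-c$. Define

$$r^t=\min_{L\text{ spanning}}\ \max_{j\in L}s_j^t,$$

and let $L^t$ attain the minimum. We have the least squares formula

$$Q^t=\min\Big\{\sum_{j\in I^t}(s_j^t)^{2\gamma}u_j^2\ \Big|\ A_{I^t}u=-c\Big\}. \tag{3.3}$$

The vector $c$ has positive distance from the range of $A_L$ for each of the finitely many sets $L$ that are not spanning. Hence there is $\epsilon_0>0$ such that $\{j\mid |u_j|\ge\epsilon_0\}$ is spanning for every feasible $u$ in (3.3). It follows that $Q^t\ge\epsilon_0^2(r^t)^{2\gamma}$.

Lemma 2.5 gives $Q^t\to0$. Therefore $r^t\to0$, and $L^t\subseteq I^t$ for large $t$. Inserting $u^{L^t}$ in (3.3), we conclude that $Q^t\asymp(r^t)^{2\gamma}$. In view of (3.2), it remains to prove $r^t\asymp G^t$.

For large $t$, the set $L=L^t$ is one that occurs infinitely often. Its constraints are therefore active at some cluster point $\bar x$, and

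$$G^t=c^T(x^t-\bar x)=(u^L)^Ts_L^t\le Cr^t.$$

Conversely, suppose that $r^{t+1}<r^t$, and choose $j\in L^{t+1}$ with $s_j^t\ge r^t$. Then $(1-\sigma)s_j^t\le s_j^{t+1}\le r^{t+1}<r^t$. Hence

$$r^t-r^{t+1}\le s_j^t-s_j^{t+1}=\alpha^t(s_j^t)^{2\gamma}y_j^t\le C\alpha^t(r^t)^{2\gamma}\le C'(G^t-G^{t+1}).$$

The resulting bound on $r^t-r^{t+1}$ is trivial when $r^{t+1}\ge r^t$. Summing from $t$ to infinity gives $r^t\le C'G^t$. □

**Lemma 3.3** *Let $h_j^t=s_j^t/G^t$. There is an index set $J$ such that $h_j^t\asymp1$ for $j\in J$, and $y_j^t\to0$ for $j\notin J$.*

*Proof* Fix $j$ and put $\pi^t=(h_j^t)^{-p}$. Split $d^t=-(H^t)^{-1}c-(H^t)^{-1}(g^t-c)$. The first part has norm $O((G^t)^{2\gamma})$ by Lemmas 2.4 and 3.2. Applying Lemma 2.5(2) to the second part, we obtain

$$|y_j^t|\le C(\pi^t)^{1+1/p}+C\|g^t-c\|. \tag{3.4}$$

Next, $\pi^{t+1}=\pi^t(1-\theta^t)^p(1-\delta_j^t)^{-p}$. With $p_0=\min\{1,p\}$ we have $(1-\theta^t)^p\le1-p_0\theta^t$. Also $(1-\delta)^{-p}\le1+C|\delta|$ for $\delta\le\sigma$, and $\pi^t|\delta_j^t|=\alpha^t(G^t)^p|y_j^t|$. So Lemma 3.2 gives

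$$\pi^{t+1}\le(1-p_0\theta^t)\pi^t+p_0\theta^t\,C|y_j^t|. \tag{3.5}$$

As $y^t$ is bounded, so is $\pi^t$.

By (3.4) and (3.5), there are $\bar\pi>0$ and a sequence $\epsilon^t\to0$ such that $\pi^t\le\bar\pi$ implies

$$\pi^{t+1}\le\bigl(1-\tfrac12p_0\theta^t\bigr)\pi^t+\tfrac12p_0\theta^t\epsilon^t.$$

If $\liminf\pi^t=0$, then $\pi^t$ eventually stays below $\bar\pi$. Since $\sum\theta^t=\infty$, it tends to zero, and $y_j^t\to0$ by (3.4). Otherwise $h_j^t\asymp1$. Let $J$ consist of the indices of the second kind. □

The number $\sigma^*$ enters only through the following inequality. For $v>-1$ put

$$\psi(v)=\int_0^v(1+u)^{-p}\,du.$$

**Lemma 3.4** *Let $0<\theta\le\sigma^*$, $\delta\le\sigma^*$ and $v=(\theta-\delta)/(1-\theta)$. Then $\psi(v)\ge\delta v/\theta$.*

*Proof* Put $\tau=\theta/(1-\theta)\le2/p$. The claim is equivalent to $v-\psi(v)\le v^2/\tau$. For $v\ge0$ it follows from $v-\psi(v)\le pv^2/2$.

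Let $v=-u<0$. From $\delta\le\sigma^*$ we get $u\le\sigma^*-\tau(1-\sigma^*)$, that is, $1-u/\sigma^*\ge p\tau/2$. In the series

$$\frac{v-\psi(v)}{v^2}=\sum_{i\ge0}\frac{p(p+1)\cdots(p+i)}{(i+2)!}\,u^i,$$

the first coefficient is $p/2$. The ratio of consecutive coefficients is $(p+i+1)/(i+3)\le1+p/2=1/\sigma^*$. The sum is therefore at most $(p/2)/(1-u/\sigma^*)\le1/\tau$. □

**Theorem 3.5** *Let $\gamma>1/2$ and $\sigma\le2/(2\gamma+1)$, and let Assumptions 2.2 and 2.3 hold. If $\nabla f(x^t)$ converges, then every cluster point of $x^t$ is stationary. In particular, this conclusion holds if $f$ is convex, if $f$ is concave, or if $x^t$ converges.*

*Proof* By Lemma 3.1 it suffices to prove the first assertion. Let $g^t\to c$. The case $c=0$ is trivial, so let $c\ne0$ and take $J$ from Lemma 3.3.

Since $s_J^t\to0$, we have $J\subseteq I^t$ for large $t$. Then (2.2) and Lemma 3.3 give $A_Jy_J^t\to-c$. At every cluster point of $x^t$ the gradient is $c$ and the constraints in $J$ are active. It is therefore enough to show that $y_J^t>0$ for infinitely many $t$, because a limit of these vectors is then a nonnegative multiplier.

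Since $A_Jy_J^t\to-c$, we can write $y_J^t=\hat y^t+o(1)$ with $A_J\hat y^t=-c$. For a cluster point $\bar x$ and every $x$, we have $(\hat y^t)^Ts_J(x)=c^T(x-\bar x)$. Thus $(\hat y^t)^Th_J^t=(\hat y^t)^Th_J^{t+1}=1$, and

$$(y_J^t)^T(h_J^{t+1}-h_J^t)=o\bigl(\|h_J^{t+1}-h_J^t\|\bigr). \tag{3.6}$$

We now omit the superscript $t$ where no confusion can arise. Put $v_j=(\theta-\delta_j)/(1-\theta)$, so that $h_j^{t+1}=h_j(1+v_j)$. The potential

$$\Phi^t=\sum_{j\in J}\psi(h_j^t-1)$$

is bounded by Lemma 3.3, and

$$\Phi^{t+1}-\Phi^t=\sum_{j\in J}h_j^{1-p}\psi(v_j).$$

Suppose that for every large $t$ some $i\in J$ has $y_i\le0$. Then $\delta_i\le0$ and $v_i\ge\theta$, so $\psi(v_i)\ge2^{-p}\theta$. We distinguish two cases.

If $\theta>\sigma^*$, then all $v_j$ are positive, and $\Phi^{t+1}-\Phi^t\ge2^{-p}h_i^{1-p}\theta$.

If $\theta\le\sigma^*$, we apply Lemma 3.4 to each $j\ne i$ and use $\delta_iv_i\le0$. Since $\delta_j=\alpha G^ph_j^py_j$, this gives

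$$\begin{aligned}
\Phi^{t+1}-\Phi^t&\ge2^{-p}h_i^{1-p}\theta+\sum_{j\in J}h_j^{1-p}\frac{\delta_jv_j}{\theta}\\
&=2^{-p}h_i^{1-p}\theta+\frac{\alpha G^p}{\theta}\,y_J^T(h_J^{t+1}-h_J^t).
\end{aligned}$$

By Lemma 3.2, $\alpha G^p/\theta$ is bounded, so $\delta_j=O(\theta)$ and $v_j=O(\theta)$ for $j\in J$. The last term is then $o(\theta)$ by (3.6).

In both cases $\Phi^{t+1}-\Phi^t\ge\theta^t/C$ for large $t$. Since $\sum\theta^t=\infty$, this contradicts the boundedness of $\Phi^t$. □

## 4 Failure of Convergence When $\sigma>\sigma^*$

Fix $\sigma\in(\sigma^*,1)$. The main result of this section is Theorem 4.5. Following Terlaky and Tsuchiya [13], we study the method on a cone by projecting it onto a hyperplane on which the objective is constant.

Write $x=(x_1,x')$ and $z=x'/x_1$ for $x_1>0$. An affine function $h_j$ of $z$ determines a linear slack $s_j(x)=x_1h_j(z)$. Every direction with negative first coordinate is a positive multiple of

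$$d=-x+x_1(0,\nu) \tag{4.1}$$

for a unique $\nu\in\mathbb R^{m-1}$. For an affine function $h$ with $h(z)>0$, define

$$\rho[h]=1-\frac{\nabla h^T\nu}{h(z)},\qquad E[h]=h(z)^{-p}\rho[h].$$

Then $s_j(x+\theta d)=(1-\theta\rho[h_j])s_j(x)$. As long as $0<\theta<1$, a step of fraction $\sigma$ is thus given by

$$\theta=\frac{\sigma}{\max_j\rho[h_j]},\qquad \tau=\frac{\theta}{1-\theta},\qquad x_1^+=(1-\theta)x_1,\qquad z^+=z+\tau\nu. \tag{4.2}$$

For $H=\sum_js_j^{-2\gamma}\nabla s_j\nabla s_j^T$ we have $Hd=-x_1^{-p}\sum_jE[h_j]\nabla s_j$. If $H$ is nonsingular, the AS direction $-H^{-1}e_1$ for the objective $x_1$ has negative first coordinate. Its vector $\nu$ therefore solves the linear system

$$\sum_jE[h_j]\,\nabla h_j=0. \tag{4.3}$$

We shall use coordinates $z=(\eta,\xi,\omega)\in\mathbb R\times\mathbb R^K\times\mathbb R$, with the following roles.

- The coordinate $\eta$ oscillates. This is possible for $\sigma>\sigma^*$, as Hall and Vanderbei [7] observed for $\gamma=1$. Small variations of the step give it a long period $K$.
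- The vector $\xi$ is driven by $\eta$ and records the position in the period. Every $K$-periodic sequence of normalized slacks then becomes an affine function of $z$.
- One family of such slacks produces the required steps and stabilizes the oscillation. A second family keeps $\omega$ near zero, although no constraint of the cone bounds $\omega$ from above.

At the end we tilt the objective so that increasing $\omega$ improves it.

Put $\tau^*=2/p$ and $R=\sigma/\sigma^*>1$. Choose $q>1$, then an even integer $K\ge4$, and then $a>0$, such that

$$1+\frac{1-1/q}{\tau^*}<R,\qquad \frac{q^{K-1}-1}{\tau^*}>KR,\qquad 1+pa<R,\qquad (2p+3)a<1. \tag{4.4}$$

The indices $i$ and $k$ are taken modulo $K$. Define

$$D(\eta)=p+\frac{p(p+1)\eta}{1+\eta},\qquad \varphi(u)=\frac{1+(p+1)u}{(1+u)^{p+1}}.$$

Given numbers $\eta_0,\dots,\eta_{K-1}$ of alternating signs, put

$$\tau_k=\frac{1-\eta_{k+1}/\eta_k}{p}>0,\qquad R_k=\frac{\sigma(1+\tau_k)}{\tau_k},\qquad \ell_k=(1-p\tau_k)\frac{\eta_k-\eta_{k-1}}{\eta_{k+1}-\eta_k}.$$

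**Lemma 4.1** *There are distinct nonzero numbers $\eta_k$ of alternating signs such that, for all $k$, we have $(p+1)|\eta_k|<1$ and*

$$1+p|\eta_k|<R_k,\qquad 1+\frac{1-1/q}{\tau_k}<R_k,\qquad \frac{q^{K-1}-1}{\tau_k}>KR_k, \tag{4.5}$$

$$\Big|\frac{1-\sigma}{\sigma}\,\tau_k\ell_k\Big|<1,\qquad \Big|\prod_i\bigl(1-\tau_iD(\eta_i)\bigr)\Big|<1. \tag{4.6}$$

*Proof* First take $\eta_k=(-1)^ka$. Then $\tau_k=\tau^*$, $R_k=R$ and $\ell_k=1$. The bound on $|\eta_k|$ and (4.5) follow from (4.4). The first inequality in (4.6) is equivalent to $\sigma>\sigma^*$. The second follows from

$$\bigl(1-\tau^*D(a)\bigr)\bigl(1-\tau^*D(-a)\bigr)=\frac{1-(2p+3)^2a^2}{1-a^2}\in(0,1).$$

All inequalities are strict, so they survive a small perturbation that makes the $\eta_k$ distinct. □

Fix these numbers. For $\lambda_l\in[-1,1]$ and $\zeta_l\in\mathbb R^K$, define

$$F(\eta)=\frac12(1+\eta)^{p+1}\sum_{l=1}^{2K}\varphi(\lambda_l\eta)\,\zeta_l.$$

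**Lemma 4.2** *The numbers $\lambda_l$ can be fixed so that the $2K$ vectors $F(\eta_k)$ and $F'(\eta_k)$ take any prescribed values for a suitable choice of the $\zeta_l$.*

*Proof* For $\lambda\in[-1,1]$, list the values and first derivatives of $\eta\mapsto\varphi(\lambda\eta)$ at the points $\eta_k$. The factor $(1+\eta)^{p+1}$ does not vanish at these points, so it suffices to show that the lists span $\mathbb R^{2K}$.

Let $\mathcal L$ be a linear combination of these evaluations that annihilates $\varphi(\lambda\,\cdot)$ for all $\lambda$. Differentiating $j$ times at $\lambda=0$ gives $\varphi^{(j)}(0)\mathcal L(\eta^j)=0$. Since $\varphi(u)=(p+1)(1+u)^{-p}-p(1+u)^{-p-1}$,

$$\varphi^{(j)}(0)=(-1)^j(1-j)\,p(p+1)\cdots(p+j-1)\ne0\qquad(j\ge2).$$

So $\mathcal L$ annihilates every polynomial divisible by $\eta^2$. Such polynomials interpolate arbitrary values and first derivatives at distinct nonzero points. Hence all coefficients of $\mathcal L$ vanish. □

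Let $u_0,\dots,u_{K-1}$ be the unit vectors of $\mathbb R^K$. The desired cycle is $z_k=(\eta_k,u_k,0)$. Put

$$\chi_i=\tau_i(R_i-1)=\sigma-(1-\sigma)\tau_i\in(0,1),$$

and define the two families

$$B_i=1-\chi_i\xi_{i+1},\qquad P_i=\sum_{j=0}^{K-1}q^j\xi_{i-j}.$$

Given numbers $\kappa_i$, define a vector field $\nu=(\nu_\eta,\nu_\xi,\nu_\omega)$ near the cycle by the triangular system

$$\nu_\eta=-p\eta,\qquad \nu_\xi=F(\eta)-D(\eta)\xi,\qquad E[1+\eta+\omega]+\sum_i\kappa_iE[P_i]=0. \tag{4.7}$$

Let $T$ be the map $z\mapsto z^+$ given by (4.2) for this field, with the maximum taken over the functions

$$1,\qquad 1+\eta,\qquad 1+\lambda_l\eta,\qquad P_i,\qquad 1+\eta+\omega,\qquad B_i. \tag{4.8}$$

All of these are positive on the cycle. Lemma 4.4 will show that $T$ is a limit of true AS maps.

**Lemma 4.3** *There are vectors $\zeta_l$, numbers $\kappa_i\ge0$, and a compact neighborhood $Z$ of the cycle with the following properties. On $Z$ the functions (4.8) are positive and $0<\theta<1$. Moreover, $T(Z)\subseteq\operatorname{int}Z$.*

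*Proof* We first make the cycle an orbit of $T$, and then make it attracting.

*The orbit.* Prescribe

$$F(\eta_k)=D(\eta_k)u_k+(u_{k+1}-u_k)/\tau_k.$$

At $z_k$ we then have $\tau_k\nu_\eta=\eta_{k+1}-\eta_k$ and $\tau_k\nu_\xi=u_{k+1}-u_k$. Consequently, at $z_k$,

$$\rho[P_i]=1+\frac{1-1/q}{\tau_k}\quad(i\ne k),\qquad \rho[P_k]=1-\frac{q^{K-1}-1}{\tau_k}.$$

Let $U_{ki}$ be the value of $E[P_i]$ at $z_k$. We have $P_i(z_k)\ge1$ and $P_k(z_k)=1$. By (4.5), the matrix $U$ has positive off-diagonal entries and negative row sums. Hence $-U$ is a strictly diagonally dominant M-matrix, and its inverse is nonnegative. As $\varphi(\eta_k)>0$, there is $\kappa\ge0$ with

$$\sum_iU_{ki}\kappa_i=-\varphi(\eta_k)\qquad\text{for all }k.$$

The last equation of (4.7) can be written as

$$\nu_\omega=p\eta+(1+\eta+\omega)+(1+\eta+\omega)^{p+1}\sum_i\kappa_iE[P_i].$$

The sum does not depend on $\omega$. Thus, at $z_k$,

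$$\nu_\omega=0,\qquad \partial\nu_\omega/\partial\omega=-D(\eta_k). \tag{4.9}$$

It remains to check the stepsize at $z_k$. We have $\rho[B_k]=1+\chi_k/\tau_k=R_k$, while $\rho[B_i]\le1$ for $i\ne k$. By (4.5), $\rho[P_i]<R_k$ for all $i$. Each remaining function in (4.8) has

$$\rho=1+\frac{p\lambda\eta_k}{1+\lambda\eta_k}\le1+p|\eta_k|<R_k$$

for some $|\lambda|\le1$. So $B_k$ alone attains the maximum in (4.2), and $\tau=\tau_k$. Hence $T(z_k)=z_{k+1}$. Near $z_k$, the function $\tau$ is smooth and independent of $\omega$.

*Stability.* The $(\eta,\xi)$-components of $T$ form a map $\hat T$ that does not involve $\omega$. Put

$$\Delta_k=(\eta_k-\eta_{k-1},\ u_k-u_{k-1}).$$

Let $L_k$ be the Jacobian at $(\eta_k,u_k)$ of the fixed-step map $(\eta,\xi)\mapsto(\eta,\xi)+\tau_k(\nu_\eta,\nu_\xi)$. The $\eta$-component of $L_k\Delta_k$ is $\ell_k(\eta_{k+1}-\eta_k)$. Its $\xi$-component is $\tau_k(\eta_k-\eta_{k-1})F'(\eta_k)$ plus terms that do not involve $F'$. By Lemma 4.2 we can prescribe $F'(\eta_k)$ so that

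$$L_k\Delta_k=\ell_k\Delta_{k+1}.$$

This fixes the $\zeta_l$, and it does not affect the first part of the proof.

The Jacobian of $\hat T$ at $(\eta_k,u_k)$ is $L_k+\tau_k^{-1}\Delta_{k+1}\nabla\tau^T$. It maps $\Delta_k$ to $\mu_k\Delta_{k+1}$, where $\mu_k=\ell_k+\tau_k^{-1}\nabla\tau^T\Delta_k$. To compute $\mu_k$, note that $B_k$ determines the step near $z_k$. Therefore

$$B_k(T(z))=(1-\sigma)\bigl(1+\tau(z)\bigr)B_k(z).$$

Differentiate this identity along $\Delta_k$. Since $B_k(z_k)=1$, $\nabla B_k^T\Delta_k=0$ and $\nabla B_k^T\Delta_{k+1}=-\chi_k$, we get $-\chi_k\mu_k=(1-\sigma)\tau_k(\mu_k-\ell_k)$. Thus

$$\mu_k=\frac{1-\sigma}{\sigma}\,\tau_k\ell_k.$$

The vectors $(0,v)$ with $v\in\mathbb R^K$ form a complement of $\Delta_k$. The Jacobian of $\hat T$ maps $(0,v)$ to $(1-\tau_kD(\eta_k))(0,v)$ plus a multiple of $\Delta_{k+1}$. By (4.9), the diagonal entry of the Jacobian of $T$ in the coordinate $\omega$ is also $1-\tau_kD(\eta_k)$. The only eigenvalues of $(T^K)'(z_k)$ are therefore

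$$\prod_i\mu_i\qquad\text{and}\qquad\prod_i\bigl(1-\tau_iD(\eta_i)\bigr).$$

Both have modulus less than one by (4.6).

For $r<1$ close to one, the formula $\|v\|_k=\sum_{j\ge0}r^{-j}\|(T^j)'(z_k)v\|$ now defines norms with $\|T'(z_k)v\|_{k+1}\le r\|v\|_k$. Let $Z$ be the union of the closed balls about the $z_k$ in these norms, with a sufficiently small common radius. □

We now construct the cone. For a positive integer $N$, let $h_1,\dots,h_{n-1}$ be the functions of Table 1, with both signs and all $i$ and $l$. Repeated constraints act as weights, as in [3]. The dimension is $m=K+3$.

| Affine function | Number of copies |
|---|---|
| $1\pm\eta/N$ | $N^7$ |
| $1+\eta\pm\xi_i/N$ | $N^4$ |
| $1+\lambda_l\eta+\zeta_l^T\xi/N$ | $N^3$ |
| $P_i+\kappa_i\omega/N$ | $N$ |
| $1+\eta+\omega$ | $1$ |
| $B_i$ | $1$ |

Table 1 The constraints of the cone

The first, second and fifth rows show that the linear forms $s_1,\dots,s_{n-1}$ have rank $m$. Every coefficient of $\omega$ in the table is nonnegative.

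**Lemma 4.4** *For large $N$, all functions of Table 1 are positive on $Z$. The AS step (4.2), (4.3) for these functions has $0<\theta<1$ on $Z$, and it maps $Z$ into $\operatorname{int}Z$.*

*Proof* The functions of Table 1 converge to those in (4.8), which gives positivity. We regard each equation of (4.3) as an affine equation in $\nu$. All limits and bounds below refer to its coefficients and are uniform on $Z$.

If $h$ is affine and positive on $Z$, and $w$ is one of the coordinates of $z$, then

$$N\bigl(E[h+w/N]-E[h-w/N]\bigr)\to-\frac{2}{h^{p+1}}\Big(\nu_w+\Big(p-(p+1)\frac{\nabla h^T\nu}{h}\Big)w\Big). \tag{4.10}$$

Divide the $\eta$-equation by $N^5$. The first row of the table contributes the left side of (4.10) with $h=1$ and $w=\eta$. The other rows contribute $O(1/N)$. The limit is

$$-2(\nu_\eta+p\eta)=0.$$

Divide the $\xi$-equations by $N^2$. Only the second and third rows survive, and the limit is

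$$-\frac{2}{(1+\eta)^{p+1}}\Big(\nu_\xi+\Big(p-\frac{(p+1)\nu_\eta}{1+\eta}\Big)\xi\Big)+\sum_lE[1+\lambda_l\eta]\,\zeta_l=0.$$

The $\omega$-equation involves only the fourth and fifth rows. It converges to the last equation of (4.7).

The limiting system is triangular with nonzero diagonal entries. When $\nu_\eta=-p\eta$, we have $E[1+\lambda\eta]=\varphi(\lambda\eta)$, so its solution is the field (4.7). Hence $\nu$, the rates $\rho[h_j]$, the number $\theta$ and the point $z^+$ converge uniformly on $Z$ to their counterparts for $T$. The assertion follows from Lemma 4.3 and compactness. □

**Theorem 4.5** *Let $\gamma>1/2$ and $2/(2\gamma+1)<\sigma<1$. There are a full-dimensional polytope $\Lambda$, given by $n$ inequalities and having $0$ as a vertex, and a vector $c$ with the following properties.*

(1) *The vertex $0$ does not minimize $c^Tx$ over $\Lambda$.*

(2) *Let $f$ be continuously differentiable with $\nabla f(0)=c$, let $\beta,\sigma_1\in(0,1)$, and let $M\in\{n-1,n\}$. Then there is a nonempty open set of initial points for which Assumptions 2.2 and 2.3 hold, every step $\alpha_0^t$ is accepted, and $x^t\to0$.*

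*The limit is not stationary. In particular, the method fails for $f(x)=c^Tx$ and for $f(x)=\frac12\|x+c\|^2$.*

*Proof* Fix $N$ as in Lemma 4.4. Put $s_n=1-\sum_{j<n}s_j$ and

$$\Lambda=\{x\mid s_j(x)\ge0,\ j=1,\dots,n\}.$$

The first $n-1$ forms have rank $m$, so $\Lambda$ is bounded and $0$ is a vertex. The $n$ slacks sum to one, so Assumption 2.3 holds for $M\ge n-1$. Points with $z\in Z$ and small $x_1>0$ are interior.

Let $H_0(z)=\sum_{j<n}h_j(z)^{-2\gamma}\nabla s_j\nabla s_j^T$. By Lemma 4.4 and compactness, there is $\epsilon>0$ with the following property. If $z\in Z$, $\|X\|\le\epsilon$ and $\|g-e_1\|\le2\epsilon$, then $-(H_0(z)+X)^{-1}g$ is defined and has negative first coordinate. Moreover, its normalization (4.1) and the step (4.2) satisfy

$$\|d\|\le Cx_1,\qquad g^Td\le-\tfrac12x_1,\qquad \epsilon\le\theta<1,\qquad z^+\in Z. \tag{4.11}$$

Set $c=e_1-\epsilon e_m$, where the last coordinate corresponds to $\omega$. The coefficients of $\omega$ are nonnegative, so $e_m$ is a feasible direction at $0$. Since $c^Te_m<0$, property (1) follows, and $0$ is not stationary for $f$.

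For (2), consider

$$\Omega=\{x\mid 0<x_1<r_0,\ x'/x_1\in Z\}$$

with $r_0>0$ small. On $\Omega$ we have $\|\nabla f(x)-e_1\|\le2\epsilon$, and $s_n=1-O(x_1)$ is the largest slack. The working set therefore contains $1,\dots,n-1$, and the matrix in (1.2) is

$$x_1^{-2\gamma}\bigl(H_0(z)+O(x_1^{2\gamma})\bigr).$$

So (4.11) applies with $g=\nabla f(x)$. The relative rate of change of $s_n$ along $d$ is $O(x_1)$, so this constraint does not determine the step. Finally, uniformly on $\Omega$ as $x_1\to0$,

$$f(x+\theta d)-f(x)=\theta g^Td+o(x_1).$$

By (4.11), the first trial step satisfies (2.1) if $r_0$ is small enough.

Thus one iteration maps $\Omega$ into itself and multiplies $x_1$ by at most $1-\epsilon$. The set $Z$ is bounded, so the iterates converge to $0$ from every point of $\Omega$. This set has nonempty interior. □

**Remark 4.6** The inequalities and the trapping property behind (4.11) survive small changes of $\sigma$, $c$ and the linear forms $s_1,\dots,s_{n-1}$. So does the existence of a descent direction in the interior of the cone. Hence the data can be taken rational, and the repeated constraints can be made distinct.

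## 5 The Critical Step Fraction

Theorems 3.5 and 4.5 give the following characterization.

**Theorem 5.1** *Let $\gamma>1/2$ and $\beta,\sigma_1,\sigma\in(0,1)$. The following statements about Algorithm 2.1 are equivalent.*

(1) $\sigma\le2/(2\gamma+1)$.

(2) *For every problem (1.1) with convex or concave $f$, and every run satisfying Assumptions 2.2 and 2.3, all cluster points are stationary.*

(3) *For every linear program over a polytope with a strictly feasible point, the full method converges to an optimal solution from almost every interior initial point.*

*Proof* Theorem 3.5 shows that (1) implies (2). For $f(x)=c^Tx$, Lemma 2.4 gives $\|x^{t+1}-x^t\|\le C\,c^T(x^t-x^{t+1})$, so the iterates converge. Thus (2) implies (3), even for every interior initial point. Theorem 4.5 shows that (3) implies (1). □

Table 2 applies this to the parameter pairs tested in [6]. The last column lists values of $q$ and $K$ that satisfy (4.4), and the resulting number of variables.

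| $\gamma$ | $\sigma^*$ | Is $\sigma=0.9$ safe? | Counterexample |
|---|---|---|---|
| $0.6$ | $10/11$ | yes | none |
| $0.8$ | $10/13$ | no | $q=2$, $K=6$, $m=9$ |
| $1$ | $2/3$ | no | $q=3$, $K=4$, $m=7$ |

Table 2 The fraction $\sigma=0.9$ without nondegeneracy

Among exponents $\gamma>1/2$, the fraction $0.9$ is safe exactly when $\gamma\le11/18$. This gives a worst-case reason for the preference for $\gamma<1$ in [6, 14]. It does not predict iteration counts on their test problems.

## 6 Conclusion

For $\gamma>1/2$, and under Assumptions 2.2 and 2.3, nondegeneracy can be removed from the convergence theorem for convex or concave objectives exactly when $\sigma\le2/(2\gamma+1)$. Above this value, the full method already fails on a linear program from an open set of initial points. For the classical long-step method the critical fraction is $2/3$.

The endpoint $\gamma=1/2$ is not covered by our proofs. Our examples use many constraints, and their dimension grows as $\sigma$ decreases to $\sigma^*$. The critical fraction in a fixed dimension may therefore be larger, and we have not determined it.
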